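\documentclass[conference]{IEEEtran}

\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{cite}

\newcommand{\Proc}{\mathcal{P}}
\newcommand{\Val}{\mathcal{V}}
\newcommand{\Loc}{\mathcal{L}}
\newcommand{\Spec}{\mathit{Spec}}
\newcommand{\Dup}{\mathit{Dup}}
\newcommand{\op}{\mathit{op}}
\newcommand{\Lin}{L_{\mathit{in}}}
\newcommand{\Lout}{L_{\mathit{out}}}

\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{example}{Example}

\begin{document}

\title{A Short Proof of Soundness and Conditional Completeness for Symbolic Quick Error Detection}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Symbolic quick error detection (SQED) looks for processor bugs by running an instruction sequence on one half of the storage locations, repeating it on the other half, and comparing the halves. Lonsing, Mitra, and Barrett analyzed SQED in a deterministic transition-system model in which each instruction takes one step. Their main theorem states that a failing test always implies a bug (soundness), and that a bug is detected whenever it admits a so-called bug-specific test (conditional completeness). We give a shorter proof of this theorem in the same model and under the same hypotheses. We view the architectural state as a pair of stores over one common set of locations. An instruction and its duplicate are then specified by the same function, applied to the left and to the right store, respectively. Soundness follows by iterating this rule. Conditional completeness follows from a single calculation that covers both wrong outputs and corrupted non-output locations.
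\end{abstract}

\section{Introduction}

Formal verification of a processor usually begins with writing properties, and a bug that violates none of them goes unnoticed. Symbolic quick error detection (SQED)~\cite{lin15,singh17} reduces this dependence on hand-written properties by comparing the design with itself. A \emph{QED test} performs the same computation on two disjoint sets of locations that start with equal contents. It fails if their contents differ at the end. Bounded model checking (BMC)~\cite{bmc} is used to search for a failing test. The method has been applied to industrial designs~\cite{singh19}.

Lonsing, Mitra, and Barrett~\cite{lmb} supplied the theory. They model a processor as a deterministic transition system that executes one instruction per step, and their main theorem~\cite[Thm.~1]{lmb} has two parts. \emph{Soundness} says that a processor with a failing test is incorrect, whatever functions its opcodes are meant to compute. \emph{Conditional completeness} says that a bug is detected if it has a \emph{bug-specific} test. Roughly, this is a test whose first instruction executes correctly, whose first duplicate triggers the bug, and which preserves a few relevant values.

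The proof in~\cite{lmb} is elementary, but it works location by location. For soundness, it derives two preservation properties and a congruence property, specializes congruence to duplicate instructions, extends it to all locations, and combines these facts in three inductions. For completeness, it gives a separate derivation for each of two bug types, with eight numbered formulas apiece.

\textbf{Our contribution} is a shorter proof of the same theorem, with no added hypothesis. Its only tool is a rule, read off from the definitions, that describes a correct step on the two halves of a state (Lemma~\ref{lem:step}). Each part of the theorem then comes down to one displayed calculation. The congruence lemmas are not needed, and both bug types are treated together. The theorem and the model are due to~\cite{lmb}, and viewing a state as two copies is familiar from self-composition~\cite{selfcomp}. We claim only the simplification, and we use no result of~\cite{lmb} in our proofs.

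Section~\ref{sec:overview} illustrates the argument. Sections~\ref{sec:model} and~\ref{sec:correct} recall the model and its notion of correctness. Section~\ref{sec:halves} establishes the step rule. Section~\ref{sec:main} proves the theorem and then treats the variants with interleaving and resets. Sections~\ref{sec:related} and~\ref{sec:conclusion} discuss earlier work and open directions.

\section{Overview of the Proof}\label{sec:overview}

Give every duplicate location the name of its original. The contents of the locations then form a pair $(x,y)$ of stores of the same type, and a test checks whether $x=y$. An original instruction is supposed to apply some function $f$ to $x$. Its duplicate is supposed to apply that same $f$ to $y$.

\begin{example}\label{ex:good}
Take original registers $l_0,l_1$ with duplicates $l_2,l_3$. The instruction $l_0:=l_0+l_1$ and its duplicate $l_2:=l_2+l_3$ are both specified by $f(a,b)=(a+b,b)$. If both halves start as $(2,3)$, a correct processor first turns the left half into $(5,3)$ and then does the same to the right half. The test succeeds.
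\end{example}

\begin{example}[Bug Detection]
Suppose that the second addition in Example~\ref{ex:good} goes wrong. It might compute a wrong sum and leave $(6,3)$ in the right half. Or it might overwrite $l_3$ and leave $(5,0)$. Either way, some entry of the right half differs from that of $f(2,3)$. The left half still holds $f(2,3)$, so the test fails.
\end{example}

The function $f$ prescribes the untouched entries as well as the output. This is why the two kinds of error need only one argument.

\section{Instruction and Processor Model}\label{sec:model}

The model is that of~\cite[Sec.~III]{lmb}, in lighter notation.

\begin{definition}[Processor]
A \emph{processor} $\Proc$ has sets $\Val$ of values, $\Loc$ of locations, $\mathit{Op}$ of opcodes, and $N$ of non-architectural states, with a distinguished element $\nu_I\in N$.
\begin{itemize}
\item A \emph{state} is a pair $s=(s_a,\nu)$ with \emph{architectural part} $s_a\colon\Loc\to\Val$ and $\nu\in N$. It is \emph{initial} if $\nu=\nu_I$.
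\item An \emph{instruction} is a triple $i=(\op,l,(l',l''))$ in $\mathit{Op}\times\Loc\times\Loc^2$. It has opcode $\op(i)=\op$, output $\Lout(i)=l$, and inputs $\Lin(i)=(l',l'')$.
\item A total \emph{transition function} $T$ gives the state $T(s,i)$ obtained by executing $i$ in $s$.
\end{itemize}
\end{definition}

We abbreviate $s_a(l)$ to $s(l)$ and evaluate pairs of locations componentwise. The \emph{path} of $w=\langle i_1,\dots,i_n\rangle$ from $s_0$ consists of the states $s_j=T(s_{j-1},i_j)$, and we put $T(s_0,w)=s_n$. A state is \emph{reachable} if it equals $T(s_0,w)$ for an initial $s_0$ and a possibly empty $w$. Concatenation is written $::$.

\begin{definition}[Duplication]
A \emph{duplication map} is a bijection $\delta\colon\Loc_O\to\Loc_D$, where $\Loc_O$ and $\Loc_D$ partition $\Loc$. An instruction $i=(\op,l,(l',l''))$ is \emph{original} if $l,l',l''\in\Loc_O$. Its \emph{duplicate} is
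\[
\Dup(i)=(\op,\delta(l),(\delta(l'),\delta(l''))).
\]
Sequences are duplicated term by term.
\end{definition}

The choice of $\delta$, called $L_D$ in~\cite{lmb}, is arbitrary throughout.

\section{Formalizing Correctness}\label{sec:correct}

A specification assigns an arbitrary function $\Spec_{\op}\colon\Val^2\to\Val$ to each opcode. By a \emph{store} we mean a function from a subset of $\Loc$ to $\Val$. If the domain of a store $z$ contains the locations of $i$, let $f_i(z)$ be the store on the same domain given by
\begin{equation}\label{eq:f}
f_i(z)(l)=
\begin{cases}
\Spec_{\op(i)}(z(\Lin(i))) & \text{if } l=\Lout(i),\\
z(l) & \text{otherwise.}
\end{cases}
\end{equation}
For $w=\langle i_1,\dots,i_n\rangle$, put $f_w=f_{i_n}\circ\dots\circ f_{i_1}$.

\begin{definition}[Abstract Specification]
The relation $\Spec(s,i,s')$ holds iff $s'_a=f_i(s_a)$.
\end{definition}

Written out at each location, this is exactly~\cite[Def.~6]{lmb}. We say that $i$ \emph{executes correctly} in $s$ if $\Spec(s,i,T(s,i))$.

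\begin{definition}[Correctness and Bugs]
$\Proc$ is \emph{correct} if every instruction executes correctly in every reachable state. It is \emph{single-instruction correct} if this holds in every initial state. A \emph{bug} is a pair $\langle i_b,S_b\rangle$, where $S_b$ is the set of reachable states in which $i_b$ executes incorrectly, and $S_b\neq\emptyset$.
\end{definition}

\section{QED-Consistency as Equality of Halves}\label{sec:halves}

The \emph{halves} of a state $s$ are the two stores on $\Loc_O$ given by
\[
h(s)=\bigl(s_a|_{\Loc_O},\; s_a\circ\delta\bigr).
\]

\begin{definition}[QED-Consistency and QED Tests]
A state $s$ is \emph{QED-consistent} if its halves are equal, that is, if $s(l)=s(\delta(l))$ for all $l\in\Loc_O$. A \emph{QED test} is a sequence $w::\Dup(w)$, where $w$ consists of original instructions. The test \emph{fails} if it leads from some QED-consistent initial state to a state that is not QED-consistent.
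\end{definition}

\begin{lemma}[Step Rule]\label{lem:step}
Let $i$ be original, let $s,s'$ be states, and let $h(s)=(x,y)$. Then
\begin{align*}
\Spec(s,i,s') &\iff h(s')=(f_i(x),\,y),\\
\Spec(s,\Dup(i),s') &\iff h(s')=(x,\,f_i(y)).
\end{align*}
\end{lemma}

\begin{proof}
Each location corresponds to exactly one entry of $x$ or $y$. The instruction $i=(\op,l,(l',l''))$ has input entries $x(l'),x(l'')$ and output entry $x(l)$. For $\Dup(i)$, they are $y(l'),y(l'')$ and $y(l)$. By~\eqref{eq:f}, both sides of either equivalence say that the output entry becomes $\Spec_{\op}$ of the input entries and that no other entry changes.
\end{proof}

\section{Soundness and Conditional Completeness}\label{sec:main}

We prove the two parts of the main theorem in turn.

\begin{lemma}[Soundness]\label{lem:sound}
If $\Proc$ is correct for some specification, then no QED test fails.
\end{lemma}

\begin{proof}
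Run $w::\Dup(w)$ from an initial state with halves $(x,x)$. All states on the path are reachable, so Lemma~\ref{lem:step} applies at every step, and the halves evolve as
\[
(x,x)\xrightarrow{\;w\;}(f_w(x),x)\xrightarrow{\Dup(w)}(f_w(x),f_w(x)).\qedhere
\]
\end{proof}

For completeness, we recall the hypothesis used in~\cite{lmb}. Its alternative (A) describes a wrong output, and its alternative (B) describes a corrupted non-output location.

\begin{definition}[Bug-Specific QED Test]\label{def:specific}
Let $\langle i_1,\dots,i_{2n}\rangle$ be a QED test for some duplication map $\delta$. It is \emph{bug-specific} for a bug $\langle i_b,S_b\rangle$ if there are a QED-consistent initial state $s_0$, with path $s_1,\dots,s_{2n}$, and locations $l\in\Loc_O$ and $d=\delta(l)$ such that:
\begin{enumerate}
\item $i_{n+1}=i_b$ and $s_n\in S_b$;
\item $\Spec(s_0,i_1,s_1)$;
\item $s_{2n}(l)=s_1(l)$ and $s_{2n}(d)=s_{n+1}(d)$;
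\item one of the following holds:
\begin{itemize}
\item[(A)] $d=\Lout(i_b)$,\\
$s_{n+1}(d)\neq\Spec_{\op(i_b)}(s_n(\Lin(i_b)))$, and\\
$s_n(\Lin(i_b))=s_0(\Lin(i_b))$;
\item[(B)] $d\neq\Lout(i_b)$,\\
$s_{n+1}(d)\neq s_n(d)$, and\\
$s_n(d)=s_1(d)$.
\end{itemize}
\end{enumerate}
\end{definition}

This is~\cite[Def.~16]{lmb} with $l=l_{\mathit{orig}}$ and $d=l_{\mathit{dup}}$. Condition~3 collects the two requirements listed there under both bug types. The requirement $l\neq\Lout(i_1)$, stated there for type B, follows from $d\neq\Lout(i_b)$ because $i_b=\Dup(i_1)$.

\begin{lemma}[Conditional Completeness]\label{lem:complete}
Every bug-specific QED test fails.
\end{lemma}

\begin{proof}
Write $h(s_j)=(x_j,y_j)$, $x=x_0=y_0$, and $f=f_{i_1}$. Condition~2 and Lemma~\ref{lem:step} give $x_1=f(x)$ and $y_1=x$.

As $i_b=\Dup(i_1)$, the alternatives of condition~4 are the two branches of~\eqref{eq:f} for $f(\cdot)(l)$. In either one, the second line says that $y_{n+1}(l)\neq f(y_n)(l)$. The third line says that $y_n$ agrees with $x=y_0=y_1$ on the entries that this branch reads, so $f(y_n)(l)=f(x)(l)$. Using condition~3 at both ends, we get
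\begin{align*}
x_{2n}(l)=x_1(l)=f(x)(l)&=f(y_n)(l)\\
&\neq y_{n+1}(l)=y_{2n}(l).\qedhere
\end{align*}
\end{proof}

Together, the two lemmas are the main theorem of~\cite{lmb}.

\begin{theorem}\label{thm:main}
Let $\Proc$ be a processor as in Section~\ref{sec:model}.
\begin{itemize}
\item If some QED test fails, then $\Proc$ has a bug with respect to every specification (Lemma~\ref{lem:sound}).
\item If a bug of $\Proc$ has a bug-specific QED test, then that test fails (Lemma~\ref{lem:complete}).
\end{itemize}
\end{theorem}

As in~\cite{lmb}, the second part requires only the first instruction of the test to execute correctly. Neither part needs single-instruction correctness or finiteness of the state space.

\subsection{Extensions}

A \emph{no-operation} (NOP) is an instruction that leaves the architectural part of every state unchanged. It is remarked without proof in~\cite[Sec.~VI-A]{lmb} that tests remain sound when NOPs are inserted and when originals and duplicates are interleaved. The step rule gives both facts at once.

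\begin{corollary}
Let $\Proc$ be correct and let $w$ be a sequence of original instructions. Any order-preserving interleaving of $w$, $\Dup(w)$, and a sequence of NOPs leads from a QED-consistent initial state to a QED-consistent state.
\end{corollary}

\begin{proof}
Let the initial halves be $(x,x)$. By Lemma~\ref{lem:step} and induction, once prefixes $u$ of $w$ and $\Dup(v)$ of $\Dup(w)$ have been executed, the halves are $(f_u(x),f_v(x))$. At the end, $u=v=w$.
\end{proof}

\subsection{Hardware Extensions}

Two further results of~\cite{lmb} assume reset operations. A \emph{soft reset} $r$ satisfies $T((s_a,\nu),r)=(s_a,\nu_I)$ for all states. A \emph{hard reset} $R_t$ to an initial state $t$ satisfies $T(s,R_t)=t$ for all $s$. Since a hard reset can change many locations, we regard resets as extra commands to which $\Spec$ does not apply. They end in initial states, so they create no new reachable states.

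\begin{lemma}[Soft Resets]\label{lem:soft}
Let $\Proc$ be single-instruction correct and have a soft reset $r$. Run original instructions $w=\langle i_1,\dots,i_k\rangle$ from a QED-consistent initial state $s_0$. Suppose that $i_k$ is the first to execute incorrectly and that it changes no location in $\Loc_D$. Then
\[
w::\langle r,\Dup(i_1),\dots,r,\Dup(i_k)\rangle
\]
leads from $s_0$ to a state that is not QED-consistent.
\end{lemma}

\begin{proof}
Let $h(s_0)=(x,x)$. By Lemma~\ref{lem:step} and the hypotheses on $i_k$, the halves after $w$ are $(x',x)$ with $x'\neq f_w(x)$. Each $r$ preserves the halves and produces an initial state, in which the next duplicate executes correctly. Hence the final halves are $(x',f_w(x))$.
\end{proof}

This recovers~\cite[Lemma~5]{lmb}, where minimality of the bug prefix ensures that $i_k$ is the first incorrect step.\footnote{Definitions~19 and~21 of~\cite{lmb} put $\Dup(i_1)$ and $r$, respectively, at position $k+1$. We follow Definition~21, as does the proof given there.}

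Next, let $t$ be initial, let $u$ be a nonempty instruction sequence, and let $i$ execute incorrectly in $T(t,u)$. The associated \emph{bug-specific hard-reset test} runs
\[
u::\langle i,R_t\rangle::u::\langle r,i\rangle
\]
from $t$. It \emph{fails} if the two displayed occurrences of $i$ produce different architectural parts. The following is~\cite[Thm.~2]{lmb}. Its original proof is already short, and we merely restate that argument in our notation.

\begin{theorem}
Let $\Proc$ be single-instruction correct, with a soft reset and a hard reset to every initial state. If no bug-specific hard-reset test fails, then $\Proc$ is correct.
\end{theorem}

\begin{proof}
Suppose that $i$ executes incorrectly in $s=T(t,u)$, where $t$ is initial. Single-instruction correctness makes $u$ nonempty. In the associated test, the first displayed $i$ yields an architectural part other than $f_i(s_a)$. The second runs in the initial state $(s_a,\nu_I)$ and so yields $f_i(s_a)$. Thus the test fails.
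\end{proof}

\section{Related Work}\label{sec:related}

Checking a processor against itself goes back at least to the \emph{self-consistency checking} of Jones, Seger, and Dill~\cite{jones}. SQED~\cite{lin15,singh17} combines BMC with instruction duplication~\cite{eddi}. The monograph~\cite{monograph} is devoted to QED and SQED.

The closest work is~\cite{lmb}, which contains the only earlier proof of Theorem~\ref{thm:main} known to us (we have not seen the full text of~\cite{monograph}). Our Lemmas~\ref{lem:step} and~\ref{lem:sound} replace its formulas (2)--(4), its Corollary~1, and its Lemmas~1--3. Our Lemma~\ref{lem:complete} replaces the two derivations in its Lemma~4. The idea that the original location keeps the value which the duplicate should have is present in those derivations. Expressing that value as $f(x)(l)$ lets us merge them.

Specifying instructions as functions on architectural states is standard, e.g.,~\cite{burchdill}. Splitting a store into two renamed copies, each with its own copy of a program, is the basis of \emph{self-composition}, which Barthe, D'Argenio, and Rezk~\cite{selfcomp} used to verify secure information flow. Lemma~\ref{lem:step} is an instance of that idea. Similarly, \emph{S$^2$QED}~\cite{s2qed} compares two instances of a processor. In our proof only the specification splits into two copies. The actual transition function may couple the halves arbitrarily.

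Ganesan and Nuthakki~\cite{ganesan19} prove that interleaved tests from suitably constrained \emph{symbolic starting states} give no spurious counterexamples; see also~\cite{ganesan21}. They distinguish six cases for the first mismatching pair of instructions. Their setting includes instructions in flight in a pipeline, and our results do not cover it. Soundness and completeness results for \emph{accelerators} appear in~\cite{aqed2}. \emph{SEPE-SQED}~\cite{sepe} replaces duplicates by semantically equivalent programs in order to detect single-instruction bugs.

\section{Conclusion and Future Work}\label{sec:conclusion}

In the one-step processor model of~\cite{lmb}, soundness of SQED and completeness for bugs with a bug-specific test both follow from one fact: an instruction and its duplicate are specified by the same function on different halves of the state. The same fact handles interleaving, NOPs, and soft resets.

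Our proof does not enlarge the class of bugs that have a bug-specific test. It would be useful to have conditions on a design that guarantee such tests exist. Another question is whether a version of the step rule for committed instructions can shorten the soundness proofs for pipelines with symbolic starting states.

\begin{thebibliography}{99}

\bibitem{lin15}
D.~Lin, E.~Singh, C.~Barrett, and S.~Mitra, ``A structured approach to post-silicon validation and debug using symbolic quick error detection,'' in \emph{Proc. ITC}, 2015.

\bibitem{singh17}
E.~Singh, D.~Lin, C.~Barrett, and S.~Mitra, ``Logic bug detection and localization using symbolic quick error detection,'' arXiv:1711.06541, 2017.

\bibitem{bmc}
A.~Biere, A.~Cimatti, E.~Clarke, and Y.~Zhu, ``Symbolic model checking without BDDs,'' in \emph{Proc. TACAS}, 1999, pp.~193--207.

\bibitem{singh19}
E.~Singh \emph{et al.}, ``Symbolic QED pre-silicon verification for automotive microcontroller cores: Industrial case study,'' in \emph{Proc. DATE}, 2019, pp.~1000--1005.

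\bibitem{lmb}
F.~Lonsing, S.~Mitra, and C.~Barrett, ``A theoretical framework for symbolic quick error detection,'' in \emph{Proc. FMCAD}, 2020, pp.~26--35. Version with appendix: arXiv:2006.05449.

\bibitem{selfcomp}
G.~Barthe, P.~R. D'Argenio, and T.~Rezk, ``Secure information flow by self-composition,'' in \emph{Proc. CSFW}, 2004.

\bibitem{jones}
R.~B. Jones, C.-J.~H. Seger, and D.~L. Dill, ``Self-consistency checking,'' in \emph{Proc. FMCAD}, 1996.

\bibitem{eddi}
N.~Oh, P.~P. Shirvani, and E.~J. McCluskey, ``Error detection by duplicated instructions in super-scalar processors,'' \emph{IEEE Trans. Reliability}, vol.~51, no.~1, 2002.

\bibitem{monograph}
K.~Devarajegowda \emph{et al.}, ``QED and Symbolic QED: Dramatic improvements in pre-silicon verification and post-silicon validation,'' \emph{Foundations and Trends in Integrated Circuits and Systems}, vol.~3, no.~2--3, 2024.

\bibitem{burchdill}
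J.~R. Burch and D.~L. Dill, ``Automatic verification of pipelined microprocessor control,'' in \emph{Proc. CAV}, 1994.

\bibitem{s2qed}
M.~R. Fadiheh \emph{et al.}, ``Symbolic quick error detection using symbolic initial state for pre-silicon verification,'' in \emph{Proc. DATE}, 2018.

\bibitem{ganesan19}
K.~Ganesan and S.~S. Nuthakki, ``Boosting the bounds of Symbolic QED for effective pre-silicon verification of processor cores,'' arXiv:1908.06757, 2019.

\bibitem{ganesan21}
K.~Ganesan \emph{et al.}, ``Effective pre-silicon verification of processor cores by breaking the bounds of symbolic quick error detection,'' arXiv:2106.10392, 2021.

\bibitem{aqed2}
S.~Chattopadhyay \emph{et al.}, ``Scaling up hardware accelerator verification using A-QED with functional decomposition,'' in \emph{Proc. FMCAD}, 2021. arXiv:2108.06081.

\bibitem{sepe}
Y.~Li, Q.~Yang, Y.~Ci, and E.~Tian, ``SEPE-SQED: Symbolic quick error detection by semantically equivalent program execution,'' in \emph{Proc. DAC}, 2024. arXiv:2404.03172.

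\end{thebibliography}

\end{document}
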